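# The Diameter of the Polytope of Copies of a Bounded Degree Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a graph $G$ on $n$ nodes, let $\mathcal P(G)$ be the convex hull of the incidence vectors of all copies of $G$ in $K_n$. We determine the diameter of $\mathcal P(G)$ up to constants that depend only on the maximum degree $\Delta$ of $G$. If $G$ has no isolated node, or no isolated edge, then the diameter is bounded by a function of $\Delta$ alone. We also prove that the diameter is exactly two if $G$ is $\Delta$-regular and 3-connected and $n$ is sufficiently large in terms of $\Delta$.

## 1. Introduction

Let $G$ be a graph on $n$ nodes. The problem of finding a cheapest copy of $G$ in a weighted $K_n$ is a linear program over $\mathcal P(G)$, the convex hull of the incidence vectors of these copies. Particular choices of $G$ give the perfect matching polytope, the symmetric travelling salesman polytope, and the polytopes of clique partitionings with prescribed clique sizes. Orbit polytopes of this kind were studied by Barvinok [**2**, 1992] and Onn [**10**, 1993].

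Wakabayashi [**13**, 1989] showed that the clique partitioning polytope has diameter three for $n\ge4$, a result for which she credits Régnier with priority. She also remarked that small diameters are common among polytopes of hard problems. The examples have mostly been established one at a time. Diameter at most two was proved for the assignment polytope by Balinski and Russakoff [**1**, 1974], and for the perfect matching and asymmetric travelling salesman polytopes by Padberg and Rao [**11**, 1974]. Rispoli and Cosares [**12**, 1998] obtained the bound four for the symmetric travelling salesman polytope, and Girlich et al. [**5**, 2006] treated cycles of prescribed length. The closest general theorem is due to Guralnick and Perkinson [**6**, 2006]: the convex hull of a transitive group of permutation matrices has diameter at most two. It does not apply to $\mathcal P(G)$, which is only a projection of such a polytope.

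We show that small diameter is a general property of spanning structures of bounded degree, and we find all exceptions. Suppose that $G$ has maximum degree at most $\Delta$, has $i$ isolated nodes, and has $r$ nodes in components of order at least three. Put
$$\omega(G):=\frac{\min\{i,\,n-i\}}{r+1}.$$
Theorem 4.1 states that
$$\omega(G)/10\le \operatorname{diam}\mathcal P(G)\le C(\Delta)\,(1+\omega(G)).$$
For bounded $\Delta$, then, the diameter can be large only when almost all of $G$ is a matching that leaves many nodes uncovered. It is bounded for every spanning tree of bounded degree, every grid, every 2-factor and every cubic graph.

Theorem 5.1 gives the exact value for a large class. If $\Delta$ is fixed and $n$ is large, then $\operatorname{diam}\mathcal P(G)=2$ for every 3-connected $\Delta$-regular graph $G$. Neither proof needs a characterization of adjacency.

## 2. Definitions and Notation

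Graphs have *nodes* and polytopes have *vertices*. Throughout, $G$ is a simple graph on $V=\{1,\dots,n\}$ with maximum degree at most $\Delta$, where $\Delta\ge1$. The set of its nodes of degree $a$ is $V_a$. A *leaf* is a node of degree one. The *$\rho$-ball* about a node $x$ is the subgraph induced by the nodes within distance $\rho$ of $x$, rooted at $x$.

We identify a graph on $V$ with its edge set. A *copy* of $G$ is a graph $\pi G$, where $\pi$ is a permutation of $V$. With $\chi^H$ denoting the incidence vector of $H$,
$$\mathcal P(G):=\operatorname{conv}\{\chi^H: H\text{ a copy of }G\}.$$
We identify copies with vertices, and faces with their vertex sets. The distance between two copies in the skeleton of $\mathcal P(G)$ is written $d(H,H')$.

Permutations of $V$ act as symmetries of $\mathcal P(G)$. Hence $\|\pi\|:=d(G,\pi G)$ satisfies
$$\|\pi\sigma\|\le\|\pi\|+\|\sigma\|,\qquad \|\pi^{-1}\|=\|\pi\|,\qquad \operatorname{diam}\mathcal P(G)=\max_\pi\|\pi\|.$$
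Every permutation is a product of two involutions that leave each of its cycles invariant as a set, because a rotation is a product of two reflections.

For a copy $G'$, let $[G,G']$ be the set of copies $H$ with $G\cap G'\subseteq H\subseteq G\cup G'$. This is a face. The edges of $G'\setminus G$ are called *new*. All copies have the same number of edges, so every member of $[G,G']$ other than $G$ contains a new edge.

In Section 5 we use the following form of the Lovász Local Lemma (Lu and Székely [**8**, 2009], Theorem 3 and Corollary 1).

**Theorem 2.1.** *Let $\pi$ be a uniformly random permutation of $n$ points, and consider a family of events of the form "$\pi$ extends a given nonempty partial injection". Two events conflict if they cannot occur together. Suppose that, as $n\to\infty$, the sum $\lambda$ of their probabilities stays bounded, and*
$$\max_A\Big(\Pr(A)+\sum_{B\text{ conflicts with }A}\Pr(B)\Big)\to0 .$$
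*Then with probability at least $(1-o(1))e^{-\lambda}$ none of the events occurs.*

## 3. Short Paths on $\mathcal P(G)$

The first lemma is the usual argument with an integer-valued objective (cf. Naddef [**9**, 1989] and Kleinschmidt and Onn [**7**, 1992]).

**Lemma 3.1.** *Let $F$ be a face containing $G$ and $G'$, and let $D\subseteq G'\setminus G$. If every member of $F$ other than $G$ contains an edge of $D$, then $d(G,G')\le|D|$.*

**Proof:** The linear function $|H\cap D|$ has $G$ as its unique minimizer on $F$. Every other vertex of $F$ has a neighbour in $F$ with a smaller value. ∎

In particular, $\|\tau\|\le2\Delta$ for every transposition $\tau$.

Given $G'$, call a node *steady* if it has the same degree in $G$ and $G'$.

**Lemma 3.2.** *Let $F$ be a face containing $G$ and $G'$, and let $Z\subseteq V$ be such that each node outside $Z$ has constant degree on $F$. Let $a<b$. Suppose that the two degrees of each unsteady node are $a$ and $b$, and that no node of $Z$ has degree strictly between $a$ and $b$ in $G$. Then the members of $F$ in which all steady nodes keep their degrees form a face. In these members every unsteady node has degree $a$ or $b$.*

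**Proof:** All $H\in F$ have the same multiset of degrees on $Z$. Put $w(x)=\deg_Gx+\deg_{G'}x$. For $x,y\in Z$, the inequality $w(x)<w(y)$ implies $\deg_Gx\le\deg_Gy$. By the rearrangement inequality, $H\in F$ maximizes the linear function $\sum_{x\in Z}w(x)\deg_Hx$ if and only if $H$ and $G$ have the same multiset of degrees on every level set of $w$ in $Z$. The unsteady nodes, if there are any, form one level set. Each other level set consists of steady nodes of a single degree. ∎

**Lemma 3.3.** *Let $H$ be a copy of $G$, let $Z$ contain the ends of all edges of $G\triangle H$, and let $Y$ be the set of nodes within distance $\rho$ of $Z$ in $G$. Then the $\rho$-ball in $H$ about any node of $Y$ is isomorphic to the $\rho$-ball in $G$ about some node of $Y$.*

**Proof:** The graphs $G$ and $H$ have the same multiset of isomorphism types of $\rho$-balls. A node outside $Y$ has the same $\rho$-ball in both. ∎

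We now describe the permutations from which our paths are built. Let $S_1,\dots,S_m$, with $m\ge2$, be node sets at pairwise distance at least three in $G$. We call them *blocks*, and read indices modulo $m$. A *shift* is a permutation $\sigma$ that maps each $S_j$ onto $S_{j+1}$ and fixes all other nodes. The *ports* of $S_j$ are the nodes outside $S_j$ with a neighbour in $S_j$. Distinct blocks have no common port.

Take $G'=\sigma G$. Edges that meet no block are the same in $G$ and $G'$. Every new edge either lies inside a block or joins a port of some $S_j$ to $S_{j+1}$. The first kind does not occur if $\sigma$ maps each $G[S_j]$ isomorphically onto $G[S_{j+1}]$. We say that $H$ *avoids* $S_j$ if $H$ contains no new edge meeting $S_j$.

**Lemma 3.4.** *Let $\sigma$ be a shift, and let $F\subseteq[G,\sigma G]$ be a face containing $G$ and $\sigma G$. Suppose that, for all $j$, every $H\in F$ avoiding $S_j$ also avoids $S_{j+1}$. Then $\|\sigma\|\le\Delta|S_1|$. The same holds with $S_{j-1}$ in place of $S_{j+1}$.*

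**Proof:** A member of $F$ that avoids $S_1$ has no new edge, and so equals $G$. Apply Lemma 3.1 to the new edges meeting $S_1$. ∎

This bound does not depend on the number of blocks.

**Theorem 3.5.** *Let $G$ have $q$ distinct positive degrees. If two copies of $G$ have the same degree at every node, then their distance is at most $48q\Delta^3\le48\Delta^4$. In particular, $\operatorname{diam}\mathcal P(G)\le48\Delta^3$ if $G$ is regular.*

**Proof:** First let $\sigma$ be a degree-preserving shift that creates no new edge inside a block. By Lemma 3.2, the members of $[G,\sigma G]$ in which all nodes keep their degrees form a face. If such a member avoids $S_j$, it contains all edges of $G$ meeting $S_j$. The ports of $S_j$ then have no room for new edges, so it avoids $S_{j+1}$. Thus $\|\sigma\|\le\Delta|S_1|$.

Now consider a degree-preserving involution. Transpositions of isolated nodes fix $G$ and can be ignored. Sort its other transpositions $(x\,y)$ into $2q$ groups, according to the degree of $x$ and to whether $xy\in G$. At most $2\Delta^2$ other nodes are within distance two of $\{x,y\}$. Hence each group splits greedily into at most $2\Delta^2+1$ batches, within which the pairs are at pairwise distance at least three.

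Let $\tau=(x_1y_1)\cdots(x_my_m)$ be a batch. If $m\ge2$, let $\sigma$ be the shift $x_j\mapsto x_{j+1}$, $y_j\mapsto y_{j+1}$. Both $\sigma$ and $\sigma\tau$ are shifts of the kind just considered, so $\|\tau\|\le4\Delta$. This bound also holds for $m=1$.

A degree-preserving permutation is a product of two degree-preserving involutions. It therefore satisfies
$$\|\pi\|\le 2\cdot2q(2\Delta^2+1)\cdot4\Delta\le48q\Delta^3.$$
Since any copy can play the role of $G$, the theorem follows. ∎

## 4. The Diameter of $\mathcal P(G)$

**Theorem 4.1.** *For every $\Delta$ there is a constant $C(\Delta)$ such that every graph $G$ of maximum degree at most $\Delta$ satisfies*
$$\omega(G)/10\le\operatorname{diam}\mathcal P(G)\le C(\Delta)(1+\omega(G)).$$

For the upper bound it remains to move nodes between degree classes. Let $a\ne b$ and $k\le\min\{|V_a|,|V_b|\}$. An *$(a,b,k)$-exchange* is a product of $k$ disjoint transpositions, each interchanging a node of $V_a$ with a node of $V_b$. Let $e(a,b,k)$ be the maximum of $\|\tau\|$ over these exchanges. Whenever the terms are defined,
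$$e(a,b,k)\le2\Delta k,\qquad e(a,b,k+k')\le e(a,b,k)+e(a,b,k'),\tag{1}$$
$$e(a,c,k)\le2e(a,b,k)+e(b,c,k).\tag{2}$$
Inequality (2) follows from $(x\,z)=(x\,y)(y\,z)(x\,y)$.

If a copy $G'$ has the same degrees as the image of $G$ under some $(a,b,k)$-exchange, then
$$e(a,b,k)\le d(G,G')+96\Delta^4.\tag{3}$$
Indeed, for any $(a,b,k)$-exchange $\tau$ there is a permutation $\alpha$, preserving degrees in $G$, such that $\alpha G'$ and $\tau G$ have the same degrees. Apply Theorem 3.5 to the first and last steps of the sequence $G,\alpha G,\alpha G',\tau G$.

**Proposition 4.2.** *For every $\Delta$ there is a constant $C_1(\Delta)$ such that $e(a,b,k)\le C_1(\Delta)$ whenever $a,b\ge1$, and also whenever $k\le r+1$.*

**Proof:** Suppose not. Then there are fixed degrees $a_0<b_0$, graphs $G_\nu$ and integers $s_\nu$ with $e(a_0,b_0,s_\nu)\to\infty$ in $G_\nu$, where $s_\nu\le r(G_\nu)+1$ if $a_0=0$. By (1), $s_\nu\to\infty$.

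We take local limits in the manner of Benjamini and Schramm [**3**, 2001], but at the scale $s_\nu$. Pass to a subsequence along which, for every $\rho$ and every type of $\rho$-ball, the number of nodes of that type divided by $s_\nu$ converges in $[0,\infty]$. Call the type *abundant* if the limit is positive. Let $\mathcal K$ be the family of connected graphs, finite or infinite, all of whose balls are abundant.

A sequence of rooted graphs *converges* to a connected rooted graph if, for each $\rho$, its $\rho$-balls about the roots are eventually isomorphic to that of the limit. Degrees are bounded, so every sequence has a convergent subsequence. A family is *closed* if it contains all limits of its members, rooted arbitrarily.

If all balls about a node are abundant, so are all balls about each of its neighbours, because a node of $G_\nu$ has at most $\Delta$ neighbours. Hence $\mathcal K$ is closed. Moreover, every abundant $\rho$-ball extends to an abundant $(\rho+1)$-ball, and therefore occurs in a member of $\mathcal K$. In particular, the degrees $a_0$ and $b_0$ occur in $\mathcal K$.

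For degrees $a,b$ occurring in $\mathcal K$, write $a\sim b$ if $a=b$, or if for some $\varepsilon>0$ the numbers $e(a,b,k)$ are uniformly bounded for large $\nu$ and $k\le\varepsilon s_\nu$. By (2) this is an equivalence relation. By (1) it suffices to prove $a_0\sim b_0$, and we may assume $k\ge2$ in all constructions.

These constructions have a common setting. Fix one or two rooted members of $\mathcal K$ and a radius $\rho$, and put $R=2\rho+3$. If $\varepsilon$ is small, $\nu$ is large and $k\le\varepsilon s_\nu$, we can greedily find in $G=G_\nu$ exactly $k$ occurrences of the $R$-ball about each root, with all centres at pairwise distance greater than $2R+2$. We write $x_j$ for the node corresponding to $x$ in the $j$-th occurrence. Our blocks will lie within distance two of the centres. Lemma 3.3, applied to the blocks and their ports, gives:

> $(*)$ If $H\in[G,\sigma G]$ and $x$ is within distance $\rho$ of a block in $G$, then the $\rho$-ball about $x$ in $H$ occurs in one of the chosen members of $\mathcal K$.

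Let $\Phi_t(\Gamma,z)$ be the sum of the degrees of the nodes within distance $t$ of $z$ in $\Gamma$. It is determined by the $(t+1)$-ball about $z$. The *profile* of $z$ is the sequence $(\Phi_0,\Phi_1,\dots)$. Profiles are compared lexicographically.

**Claim 1.** Let $\Gamma,\Gamma'\in\mathcal K$. Let $v\in\Gamma$ have degree $a\ge1$, let $u\in\Gamma'$ have degree $b>a$, and suppose that no degree strictly between $a$ and $b$ occurs in either graph. Suppose also that some node $z\ne v$ of $\Gamma$ has the largest profile among the nodes of $\Gamma$ and $\Gamma'$ with the same degree as $z$. Then $a\sim b$.

[Proof of Claim 1]. Let $t$ be the distance from $z$ to $v$. Use the roots $v,u$ and $\rho=t+1$. Let $\sigma$ be the cycle $(v_1\,u_1\,v_2\,u_2\cdots v_k\,u_k)$, a shift with one-node blocks. Apply Lemma 3.2 to $[G,\sigma G]$, with $Z$ the set of blocks and ports, and let $H$ lie in the resulting face.

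Suppose that $H$ avoids the block $\sigma(x)$ but not the block $x$. The ports of $x$ are steady and have no new edge in $H$, so they keep their edges to $x$. Thus $x$ keeps all its edges and gains another. Its degree is at most $b$, so $x=v_j$ for some $j$.

Now $H$ contains all edges of the $R$-ball about $v_j$ in $G$, and $v_j$ has gained an edge. Therefore $\Phi_h(H,z_j)\ge\Phi_h(\Gamma,z)$ for $h\le t$, with strict inequality for $h=t$. The steady node $z_j$ has kept its degree. By $(*)$ this contradicts the choice of $z$.

Lemma 3.4 gives $\|\sigma\|\le\Delta$, and (3) proves the claim.

**Claim 2.** Suppose that $\Gamma\in\mathcal K$ has minimum degree $a\ge1$, attained at a unique node $v$. Then $a\sim c$, where $c>a$ is the least degree of a neighbour of $v$.

[Proof of Claim 2]. Let $w$ be a neighbour of degree $c$. Use the root $v$ and $\rho=3$. Take the blocks $S_j=\{v_j,w_j\}$ and the shift $v_j\mapsto w_{j+1}$, $w_j\mapsto v_{j+1}$. There is no new edge inside a block.

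Let $H\in[G,\sigma G]$ avoid $S_j$. By $(*)$, $v_j$ has degree at least $a$ in $H$. So it keeps all its edges and has degree exactly $a$. By $(*)$ again, its 3-ball in $H$ is isomorphic to the 3-ball about $v$. Hence $w_j$ has degree at least $c$, and it too keeps all its edges.

No edge near $v_j$ has been lost, and $\Phi_2(H,v_j)=\Phi_2(\Gamma,v)$. Thus no port of $S_j$ has gained an edge, and $H$ avoids $S_{j+1}$. Lemma 3.4 and (3) prove the claim.

**Claim 3.** All positive degrees occurring in $\mathcal K$ are equivalent.

[Proof of Claim 3]. We prove that the degrees occurring in any closed family $\mathcal L\subseteq\mathcal K\setminus\{K_1\}$ are equivalent, by induction on their number. We may assume that there are at least two.

For each degree $c$ in $\mathcal L$, choose a rooted member $(\Gamma_c,z_c)$ whose root has the largest profile among all nodes of degree $c$ in members of $\mathcal L$. To see that it exists, maximize $(\Phi_0,\dots,\Phi_t)$ for each $t$ and take a limit.

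Suppose that every degree $a$ of $\mathcal L$ occurs at a non-root node of some $\Gamma_c$. If $b$ is the next larger degree in $\mathcal L$, then Claim 1, with $\Gamma=\Gamma_c$, $z=z_c$ and $\Gamma'=\Gamma_b$, gives $a\sim b$. So all degrees of $\mathcal L$ are equivalent.

Otherwise some degree $a$ occurs at no non-root node of any $\Gamma_c$. The members of $\mathcal L$ with no node of degree $a$ form a closed family, which contains every $\Gamma_c$ with $c\ne a$. By induction, all degrees other than $a$ are equivalent.

It remains to relate $a$ to one of them. In $\Gamma_a$, only the root has degree $a$. If $a$ is the minimum degree of $\Gamma_a$, use Claim 2. If not, let $v$ be a node of $\Gamma_a$ with the largest degree below $a$, and use Claim 1 with $\Gamma=\Gamma'=\Gamma_a$ and $u=z=z_a$. This proves the claim.

**Claim 4.** Suppose that $\mathcal K$ contains $K_1$ and a graph $\Gamma$ with at least three nodes. Let $c$ be the least degree greater than one in $\Gamma$. Then $0\sim c$.

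[Proof of Claim 4]. In the first two cases we choose an edge $yw$ of $\Gamma$ with $\deg y=c$. We use $\rho=3$, the root $y$, and the node $o$ of $K_1$. The block $S_j$ consists of $o_j,y_j,w_j$ and the leaves adjacent to $w_j$. The shift sends $y_j$ to $o_{j+1}$, sends $o_j$ to $y_{j+1}$, and sends each other node of $S_j$ to its counterpart in $S_{j+1}$.

The only new edge inside $S_j$ is $o_jw_j$. The unsteady nodes are the $o_j$ and $y_j$. The set $Z_0$ of ends of edges of $G\triangle\sigma G$ consists of the $o_j,y_j,w_j$ and the ports. All members of $[G,\sigma G]$ have the same multiset of degrees on $Z_0$.

*Case 1. Either $c\ge3$, or some node of degree two has no leaf neighbour.* If $c=2$, let $y$ be such a node. Otherwise let $y$ be any node of degree $c$. Let $w$ be any neighbour of $y$.

If $c=2$, then $Z_0$ contains no leaf of $G$. If $c\ge3$, every leaf $x\in Z_0$ meets just two edges of $G\cup\sigma G$, and degree two does not occur on $Z_0$. So $\deg_Hx\le1$ is valid on $[G,\sigma G]$, and we pass to the face on which all these inequalities are tight. In both situations Lemma 3.2 applies, with the degrees $0,c$ and with $Z$ the set of non-leaves in $Z_0$.

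Let $H$ belong to the resulting face and avoid $S_j$. The steady node $w_j$ keeps all its edges, including $w_jy_j$. Thus $y_j$ has degree $c$ and keeps all its edges. The ports of $S_j$ can then have no new edge. The only new edge still possible at $S_{j+1}$ is $o_{j+1}w_{j+1}$, and it would give $o_{j+1}$ the degree $1\notin\{0,c\}$. Hence $H$ avoids $S_{j+1}$, and Lemma 3.4 and (3) apply.

*Case 2. $c=2$, every node of degree two has a leaf neighbour, and $\Gamma$ is not the three-node path.* Let $y$ have degree two, let $w$ be a leaf neighbour, and let $p$ be the other neighbour. Then $\deg p\ge2$, and $G\triangle\sigma G$ is the cycle
$$\cdots\,w_j\,y_j\,p_j\,o_{j+1}\,w_{j+1}\,\cdots$$
of length $4k$. No degree on $Z_0$ exceeds $\deg p$, so the copies $H\in[G,\sigma G]$ in which all $p_j$ keep their degrees form a face.

Such an $H$ has $2k$ edges of the cycle, exactly one of them at each $p_j$. By $(*)$, no node of the cycle lies in a component of $H$ that is a path on two or three nodes. Also, every node of the cycle with degree two in $H$ has a leaf neighbour in $H$.

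We show that every neighbour $x$ of $w_j$ in $H$ has degree two. Suppose that $x$ is a leaf. Since the two short paths are excluded, $w_j$ has a second neighbour $x'$, and $x'$ is joined to a port. Then $x'$ has degree two and no leaf neighbour, which is impossible.

It follows that $w_j$ cannot have degree two. The $k$ nodes $w_j$ together meet $k$ edges of $H$, so each meets exactly one. If $H$ avoids $S_j$, we obtain in turn
$$w_jy_j\in H,\qquad y_jp_j\in H,\qquad p_jo_{j+1}\notin H,\qquad o_{j+1}w_{j+1}\notin H.$$
So $H$ avoids $S_{j+1}$, and Lemma 3.4 and (3) apply again.

*Case 3. $\Gamma$ is the three-node path.* Take $k$ such components of $G$ and $k+1$ isolated nodes. Label these nodes $t_0,\dots,t_{4k}$ so that the components are $t_{4j}t_{4j+1}t_{4j+2}$, for $0\le j<k$. Obtain $G'$ by replacing them with the paths $t_{4j+2}t_{4j+3}t_{4j+4}$.

On the path $t_0\cdots t_{4k}$, a member $H$ of $[G,G']$ consists of $k$ disjoint three-node paths. Let $\xi_j$ be 1 if $t_j$ is the middle node of one of them, and 0 otherwise. We have $\xi_0=0$ and $\chi^H_{t_{j-1}t_j}=\xi_{j-1}+\xi_j$. Thus each $\xi_j$ is a linear function on this face.

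The inequalities $\xi_j\ge0$ for even $j$, and $\xi_j+\xi_{j+2}\le1$ for odd $j\le4k-3$, are valid. They are all tight exactly at $G$ and $G'$, which are therefore adjacent. Applying (3) to $(t_0\,t_{4k})G'$ bounds $e(0,2,k)$. This proves Claim 4.

We can now finish. If $a_0\ge1$, Claim 3 gives $a_0\sim b_0$. If $a_0=0$, then $K_1\in\mathcal K$, and at least $r(G_\nu)/(\Delta+1)\ge(s_\nu-1)/(\Delta+1)$ nodes of $G_\nu$ have degree at least two. So $\mathcal K$ has a member with at least three nodes, and Claims 3 and 4 give $a_0\sim b_0$. ∎

**Proof of Theorem 4.1:** (a) An involution is a product of a degree-preserving permutation and at most one $(a,b,k)$-exchange for each pair $a<b$. If $a=0$, then $k\le\min\{i,n-i\}$, so the exchange splits into at most $1+\omega(G)$ exchanges of size at most $r+1$. Every permutation is a product of two involutions. The upper bound now follows from Theorem 3.5 and Proposition 4.2.

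(b) For the lower bound we use alternating paths, as for the matching polytope (Chvátal [**4**, 1975]). Let $H$ and $H'$ be adjacent copies. Let $X$ be the set of nodes lying in a component of order at least three in $H$ or in $H'$, so that $|X|\le2r$. Let $M$ and $M'$ be the sets of isolated edges of $H$ and $H'$.

The components of $M\triangle M'$ are alternating paths and cycles, and at most $2r$ of them meet $X$. The *excess* of a path is its number of edges in $M$ minus its number in $M'$. The excesses lie in $\{-1,0,1\}$ and sum to zero.

A path disjoint from $X$ is a component of $H\cup H'$. If one or two such paths have total excess zero and union $Q$, then $H\triangle Q$ and $H'\triangle Q$ are copies of $G$. Their incidence vectors have sum $\chi^H+\chi^{H'}$, so adjacency forces $Q=H\triangle H'$.

Hence either there are at most two paths in all, or the paths disjoint from $X$ all have the same nonzero excess. In the latter case at most $2r$ paths are disjoint from $X$. In either case there are at most $4r+2$ paths.

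A node isolated in $H$ but not in $H'$ lies in $X$ or is an end of a path. There are at most $10(r+1)$ such nodes. On the other hand, some copy gives positive degree to $\min\{i,n-i\}$ isolated nodes of $G$. Its distance from $G$ is at least $\omega(G)/10$. ∎

**Corollary 4.3.** *If $G$ has maximum degree at most $\Delta$ and has no isolated node or no isolated edge, then $\operatorname{diam}\mathcal P(G)\le2C(\Delta)$.*

Indeed, $\omega(G)<1$ in both cases.

**Remark 4.4.** The dependence on $\Delta$ cannot be removed. Let $4$ divide $n$, and let $G$ be the complement of a matching with $n/4$ edges. Complementation is an affine isomorphism between the two polytopes of copies. So $\operatorname{diam}\mathcal P(G)\ge n/20>\Delta/20$, where $\Delta=n-1$, although $G$ is connected.

## 5. Regular 3-Connected Graphs

**Theorem 5.1.** *For all $\Delta\ge3$ and $\ell\ge2$ there is an $n_0$ with the following property. If $G$ is a 3-connected $\Delta$-regular graph on $n\ge n_0$ nodes, then any $\ell$ vertices of $\mathcal P(G)$ have a common neighbour, and $\operatorname{diam}\mathcal P(G)=2$.*

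**Proof:** Let $G_1,\dots,G_\ell$ be copies of $G$, and let $G'=\pi G$ with $\pi$ uniformly random. We show that, with positive probability, $[G_h,G']$ has exactly two members for every $h$. All estimates are uniform in the graphs.

A nonempty node set $Z$ is *covered* by a graph if each node of $Z$ has a neighbour in $Z$. It is *shared* by two copies if both cover it. Two copies are *remote* if they share no set of at most 20 nodes. Put $\gamma=1/(200\Delta)$.

We use two counting facts.

(i) If a graph on $V$ has $c$ components, isolated nodes included, then at most $n^c\Delta^n$ permutations map it into $G$. This follows by embedding a spanning forest one node at a time.

(ii) At most $2^{\Delta z}e^z(n/z)^\kappa$ sets of $z$ nodes induce at most $\kappa$ components in $G$. Indeed, such a set is determined by roots meeting all its components, together with $\Delta z$ yes/no answers in a search from the roots. The number of sets of at most $\kappa$ roots is at most $(n/z)^\kappa(1+z/n)^n$. For covered sets we may take $\kappa=z/2$.

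**Claim 1.** There is a constant $p=p(\Delta,\ell)>0$ such that, for large $n$, the copy $G'$ is remote from all of $G_1,\dots,G_\ell$ with probability at least $p$.

[Proof of Claim 1]. Consider all bijections from a set covered by $G$ to a set covered by some $G_h$, where the sets have size $z\le20$. The probability that $\pi$ extends a given one is $O(n^{-z})$. A copy covers $O(n^{z/2})$ sets of size $z$, and $O(n^{z/2-1})$ of them contain a given node.

So the probabilities have bounded sum. Conflicting bijections have a common node in their domains or in their ranges. Hence the events conflicting with a given one have total probability $O(1/n)$. Theorem 2.1 proves the claim.

**Claim 2.** For every $\theta>0$ there is a $\beta\in(0,1/2)$ with the following property. For each $U\subseteq V$ with $|U|\le\beta n$, with probability at least $1-\theta$, every set $Z$ of size $z\le\beta n$ shared by $G$ and $G'$ satisfies
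$$|Z\cap U|\le\gamma z,\qquad\text{and at most $\gamma z$ nodes have degree at least two in }G'[Z].\tag{4}$$

[Proof of Claim 2]. Put $\alpha=\gamma/(6\Delta)$. If the second condition fails, then $G'[Z]$ has at most $(1/2-\gamma/6)z\le(1/2-\alpha)z$ components. By (ii), the number of possibilities for $\pi^{-1}Z$ is at most
$$N_z:=2^{\Delta z}e^{2z}(n/z)^{z/2}\beta^{\alpha z}.$$

If the first condition fails, partition $Z$ into the node sets of stars of $G$, each with between $2$ and $\Delta+1$ nodes. Choose a root in each star, in $U$ whenever possible. There are at most $z/2$ roots, and at least $\alpha z$ of them lie in $U$.

Give weight $z/(\beta n)$ to the nodes of $U$ and weight $z/n$ to the others, and let the weight of a set be the product of the weights of its nodes. The total weight of all sets is at most $e^{2z}$. Each root set as above has weight at least $(z/n)^{z/2}\beta^{-\alpha z}$. So there are at most $N_z$ possibilities for $Z$.

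The probability that $\pi$ maps one given $z$-set to another is $\binom nz^{-1}\le(z/n)^z$. Using (ii) for the other set, the expected number of violating sets of size $z$ is at most $2(4^\Delta e^3\beta^\alpha)^z$. The sum over $z\ge1$ is less than $\theta$ if $\beta$ is small. This proves the claim.

**Claim 3.** For every $\theta>0$ there is a $\delta>0$ such that, for large $n$, the following event has probability less than $2\theta$: the copy $G'$ is remote from $G$, and some $H\in[G,G']$ satisfies $0<|H\setminus G|\le\delta n$.

[Proof of Claim 3]. Take $\beta$ from Claim 2 and put $\delta=\beta/4$. Suppose that the probability is at least $2\theta$. By symmetry this also holds for every copy in place of $G$. We iterate the small changes so obtained, and find more copies near $G$ than (i) permits.

Define a random sequence $H_0=G,H_1,\dots,H_T$ as follows. Let $Z_j$ be the set of ends of edges of $H_{j-1}\triangle H_j$, and let $z_j=|Z_j|$. At step $j$, put $U=Z_1\cup\dots\cup Z_{j-1}$. Sample a fresh $G'$, conditioned on the event of Claim 3 and on the conclusion of Claim 2, both with $H_{j-1}$ in place of $G$. The conditioning event has probability at least $\theta$. Let $H_j$ be the first copy $H$, in some fixed order, that witnesses the event of Claim 3. Stop as soon as $z:=\sum_j z_j\ge\beta n/2$.

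By regularity, every node of $Z_j$ meets both a deleted and an added edge. Thus $z_j\le2\delta n$ and $z\le\beta n$, so Claim 2 is applicable at each step. Moreover, $Z_j$ is shared by $H_{j-1}$ and $G'$, and so is the node set of each nontrivial component of $H_{j-1}\triangle H_j$. By remoteness there are at most $z/20$ such components over all steps. In particular, $T\le z/20$.

Below, $B$ denotes a sufficiently large constant depending on $\Delta$ and $\theta$.

*The probability of a given sequence.* The edges added at step $j$ contain a forest with at least $z_j/2$ edges on at most $n/2$ nodes. Exposing $\pi^{-1}$ along this forest shows that an unconditioned $G'$ contains it with probability at most $(2\Delta/n)^{z_j/2}$. So the sequence has probability at most
$$\theta^{-T}(2\Delta/n)^{z/2}\le B^n n^{-z/2}.\tag{5}$$

*The number of final copies, given $z$.* By (4), step $j$ adds, and hence deletes, at most $(1+\Delta\gamma)z_j/2$ edges. As $G$ is 3-edge-connected, $G\cap H_T$ has at most $(1+\Delta\gamma)z/3$ components. There are at most $2^{\Delta n}$ choices for this subgraph. By (i), the number of choices for $H_T$ is at most
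$$B^n n^{(1+\Delta\gamma)z/3}.\tag{6}$$

*The number of sequences, given $z$ and $H_T$.* Let $W$ be the set of nodes lying in more than one $Z_j$. By (4), there are at most $2\gamma z$ pairs $(x,j)$ with $x\in W\cap Z_j$. For each pair, record $x$, $j$ and the neighbours of $x$ in $H_{j-1}$ and in $H_j$. There are at most $n^{2\Delta+2}$ possibilities for each record.

An edge with no end in $W$ changes at most once. The changed edges of this kind therefore form the known graph $(G\triangle H_T)-W$. Each nontrivial component of this graph belongs to a single step. There are at most $z/20+4\Delta\gamma z$ of them, because deleting one node from $H_{j-1}\triangle H_j$ adds at most $2\Delta$ components. Recording the step of each determines the sequence. So the number of sequences is at most
$$B^n n^{(10\Delta\gamma+1/20)z}.\tag{7}$$

Since $-\frac12+\frac13+11\Delta\gamma+\frac1{20}<-\frac1{20}$, the bounds (5)–(7) give
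$$1\le\sum_{\beta n/2\le z\le\beta n}B^{3n}n^{-z/20}.$$
This is false for large $n$, and the claim follows.

**Claim 4.** For each $\delta>0$, the probability that some $H\in[G,G']$ satisfies both $|H\setminus G|>\delta n$ and $|H\setminus G'|>\delta n$ tends to zero.

[Proof of Claim 4]. Colour an edge of $H$ red if it lies in $G$, and blue otherwise. Blue edges lie in $G'$, and each colour meets at least $2\delta n/\Delta$ nodes. Call a node *mixed* if it meets both colours, and let $\mu$ be the number of mixed nodes. Let $\eta>0$ be a small constant, with $\eta\le\delta/\Delta$.

*Case 1. $\mu\le\eta n$.* Let $W$ be the set of nodes meeting only red edges. Both $W$ and its complement have at least $\delta n/\Delta$ nodes.

By regularity, a node of $W$ has the same edges in $H$ and $G$, and a node meeting only blue edges has the same edges in $H$ and $G'$. Hence, in both $G$ and $G'$, every edge leaving $W$ ends at a mixed node. So at most $\Delta\eta n$ edges of $G$ leave each of the sets $W$ and $\pi^{-1}W$.

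In a connected graph a node set is determined, up to complementation, by the edges leaving it. There are thus at most $2(e/\eta)^{\Delta\eta n}$ such sets. The probability of this case is at most
$$4(e/\eta)^{2\Delta\eta n}\,2^{-\delta n/\Delta}.$$
We fix $\eta$ so small that this tends to zero.

*Case 2. $\mu>\eta n$.* Call a nontrivial component of the red graph or of the blue graph a *piece*. Suppose that a piece has at most two mixed nodes. If it had another node, deleting its mixed nodes would disconnect $H$, since $\mu\ge3$. So such a piece is a single edge with two mixed ends.

As $\Delta\ge3$, the two pieces at a mixed node are not both single edges. Distributing one unit from each piece equally among its mixed nodes shows that there are at most $(\frac12+\frac13)\mu$ pieces. Each unmixed node is isolated in exactly one colour. The red and blue graphs on $V$ therefore have at most $n-\mu/6$ components together.

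Write $H=\varphi G$, and pull the colouring back to $G$. Then $\varphi$ maps the red part of $G$ into $G$, and $\psi=\pi^{-1}\varphi$ maps the blue part into $G$. Since $\pi=\varphi\psi^{-1}$, fact (i) shows that this case occurs for at most
$$2^{\Delta n}\Delta^{2n}n^{n-\eta n/6}=o(n!)$$
permutations $\pi$. This proves the claim.

Now take $\theta=p/(5\ell)$, and take $\delta$ from Claim 3. Claims 3 and 4 apply to each pair $(G_h,G')$. Claim 3 also applies with the two copies interchanged, because the inverse of a uniform permutation is uniform. Hence, with probability at least $p-4\ell\theta-o(1)>0$, the copy $G'$ is remote from every $G_h$ and $[G_h,G']=\{G_h,G'\}$ for all $h$. Remote copies are distinct, so $G'$ is a common neighbour.

Finally, take four nodes $x,y,u,v$ at pairwise distance at least three, and put $\sigma=(x\,y)$ and $\tau=(u\,v)$. The four copies in the identity
$$\chi^G+\chi^{\sigma\tau G}=\chi^{\sigma G}+\chi^{\tau G}$$
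are distinct. So $G$ and $\sigma\tau G$ are not adjacent, and the diameter is exactly two. ∎

## 6. Concluding Remarks

Theorem 4.1 accounts for the bounded diameters of the perfect matching, symmetric travelling salesman and fixed-length cycle polytopes by a single argument. It does not improve the numerical bounds known for these particular polytopes.

The proof of Proposition 4.2 uses compactness and gives no explicit value of $C(\Delta)$. For regular graphs Theorem 3.5 gives a cubic bound, and Remark 4.4 shows that at least linear growth is needed in general. We do not know whether $C(\Delta)$ can be taken to be a polynomial. Nor do we know whether Theorem 5.1 extends to all sufficiently large connected graphs of bounded degree.
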